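# Sign-Based Variance Reduction Beyond the $T^{-1/3}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The SSVR method of Jiang et al. (2024) reaches an $\ell_1$ gradient norm of $\mathcal O(d^{1/2}T^{-1/3})$ in dimension $d$ with $\mathcal O(T)$ stochastic gradients. We show that the exponent $1/3$ can be improved in every dimension. Under the same assumptions, we replace the initial gap in their bound by a quantity that vanishes as $T$ grows. The rate becomes $o(T^{-1/3})$ on every fixed problem, and $\tilde{\mathcal O}(d^{1/2}T^{-\alpha_d})$ with $\alpha_d=\min\{\frac12,\frac13+\frac{2}{3d}\}$ whenever the minimum is attained. We prove that $\alpha_d$ is the optimal exponent for $d\le4$ and for $d\ge13$. We also improve the finite-sum rate. Finally, we show that a clipped SSVR can reuse its data, which lowers the sample complexity from $\mathcal O(d^{3/2}\epsilon^{-3})$ to $\tilde{\mathcal O}(d^2\epsilon^{-2})$.

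## 1 Introduction

Consider the smooth non-convex problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

accessed through stochastic gradients with $\mathbb E[\nabla f(x;\xi)]=\nabla f(x)$. We place the initial point at the origin and suppose that $f(0)-f_*\le\Delta$, where $f_*=\inf f$.

SignSGD finds a point with $\ell_1$ gradient norm $\mathcal O(d^{1/2}T^{-1/4})$ (Bernstein et al., 2018). Under average smoothness, Jiang et al. (2024, Theorem 1) improved this to $\mathcal O(d^{1/2}T^{-1/3})$ with their Sign-based Stochastic Variance Reduction (SSVR) method. This exponent agrees with the lower bound of Arjevani et al. (2023). However, the dimension of the hard instances there grows with $T$, whereas sign-based guarantees are stated for a given $d$. We therefore ask: *in a given dimension, is $1/3$ the best exponent?*

We show that it is not, as soon as $f$ has a minimizer. Average smoothness makes second differences of $f$ cheap to estimate. From them, $T$ stochastic gradients determine $f$ on a ball up to error $\tilde{\mathcal O}(T^{-\min\{1/2,\,2/d\}})$, and SSVR can then start from a nearly optimal point. Write

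$$\alpha_d=\min\Big\{\frac12,\ \frac13+\frac2{3d}\Big\}.$$

Our contributions are as follows.

- Under the assumptions of SSVR, we obtain a bound that recovers the original rate and is $o(T^{-1/3})$ on every fixed problem. It is $\tilde{\mathcal O}(d^{1/2}T^{-\alpha_d})$ if a minimizer exists. The algorithm need not know whether one exists or how far away it is.
- We prove that $\alpha_d$ is optimal for $d\le4$ and $d\ge13$, among all randomized algorithms.
- For finite sums with a minimizer and $d\ge4$, we improve the exponent from $1/2$ to $1/2+1/d$.
- When only distinct samples are counted, we obtain the optimal exponent $1/2$ in every dimension, with no minimizer required.

**Table 1.** Rates in the $\ell_1$-norm. Here $T$ counts gradient evaluations, $N$ counts distinct samples, and $m$ is the number of components.

| Method | Setting | Convergence rate |
|---|---|---|
| signSGD (Bernstein et al., 2018) | stochastic | $\mathcal O(d^{1/2}T^{-1/4})$ |
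| SSVR (Jiang et al., 2024) | stochastic | $\mathcal O(d^{1/2}T^{-1/3})$, with $N\asymp T$ |
| SSVR-FS (Jiang et al., 2024) | finite-sum | $\mathcal O(m^{1/4}d^{1/2}T^{-1/2})$ |
| **Theorem 1** | stochastic, any fixed problem | $o(T^{-1/3})$ |
| **Theorem 1** | stochastic, minimum attained | $\tilde{\mathcal O}(d^{1/2}T^{-\alpha_d})$ |
| **Theorem 2** | finite-sum, minimum attained, $d\ge4$ | $\tilde{\mathcal O}(m^{1/4}d^{1/2}T^{-1/2-1/d})$ |
| **Theorem 3** | stochastic | $\tilde{\mathcal O}(dN^{-1/2})$ |
| **Theorem 4** | minimum attained, $d\le4$ or $d\ge13$ | $\tilde\Omega(T^{-\alpha_d})$ |

## 2 Related work

### 2.1 Sign-based methods

Jiang et al. (2025) refined the analysis of sign methods with momentum, and Tao et al. (2026) compared signSGD with SGD through $\ell_1$ lower bounds. Jiang, Li and Zhang (2026) extended the variance-reduced rate to heterogeneous distributed problems. With a single worker, their exponent is again $1/3$.

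### 2.2 Variance reduction and sample reuse

SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) have the exponent $1/3$ in the Euclidean norm. Recent work treats heavy tails (Fradin et al., 2025), high-probability bounds (Luo et al., 2026) and unknown parameters (Marumo and Takeda, 2026), without exceeding it.

Sample bounds of order $N^{-1/2}$ are known from uniform convergence of gradients (Mei et al., 2018; Foster et al., 2018), under light tails or structural conditions on the losses. Theorem 3 needs only second moments and keeps the gradient count of SSVR. It clips gradient increments, as Fradin et al. (2025) do, and uses a counting argument in the spirit of Dwork et al. (2015).

### 2.3 Stationary points in a fixed dimension

The closest idea is due to Vavasis (1993). With exact values and gradients on a cube, he starts gradient descent from the best point of a grid and needs $\mathcal O(\epsilon^{-2d/(d+2)})$ queries. We follow this plan, but must recover the function values from noisy gradients. Our estimator combines classical midpoint interpolation with multilevel Monte Carlo (Heinrich, 2001). Further work on fixed dimensions includes Bubeck and Mikulincer (2020), Hollender and Zampetakis (2023), and the preprint arXiv:2612.42959.

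Our lower bound borrows three devices: a hidden random path with a clock coordinate, from local search (Aldous, 1983; Zhang, 2009); rarely revealed gradient components (Arjevani et al., 2023); and a planted global minimum (Carmon et al., 2020).

## 3 The proposed methods

Throughout, $\|\cdot\|$ is the Euclidean norm, $\operatorname{Sign}(0)=1$, and $T\ge3$. Except in Appendix D, $C$ denotes an absolute constant that may change from line to line. The algorithms know $L,\sigma,\Delta>0$. We use the two assumptions of Jiang et al. (2024).

**Assumption 1** (Average smoothness). $\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$ for all $x,y$.

**Assumption 2** (Bounded variance). $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

By Jensen's inequality $f$ is $L$-smooth, and hence $\|\nabla f(x)\|^2\le2L(f(x)-f_*)$.

### 3.1 Sign-based variance reduction with a multilevel start

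SSVR performs the updates

$$v_t=\nabla f(x_t;\xi_t)+(1-\beta)\big(v_{t-1}-\nabla f(x_{t-1};\xi_t)\big),\qquad x_{t+1}=x_t-\eta\operatorname{Sign}(v_t),$$

and returns a uniformly random iterate. We write $\mathrm{SSVR}(y,\Gamma,n)$ for $n$ steps from $x_1=y$, with $v_1$ an average of $n$ stochastic gradients and

$$\varepsilon=\Big(\frac{L\sigma\Gamma}{n}\Big)^{1/3}+\sqrt{\frac{L\Gamma}{n}}+\frac{\sigma}{\sqrt n},\qquad\eta=\frac{\Gamma}{\sqrt d\,\varepsilon n},\qquad\beta=\min\Big\{1,\frac{\varepsilon^2}{\sigma^2}\Big\}.\tag{2}$$

The parameter $\Gamma$ is a guess for $f(y)-f_*$.

To find a good starting point, fix a radius $D$. Let $s_k=2^{-k}D$ and define the grids

$$\mathcal G_k=\Big\{x\in\frac{s_k}{\sqrt d}\mathbb Z^d:\ \|x\|\le D+s_k\Big\}.$$

For $k\ge1$ and $x=s_kz/\sqrt d\in\mathcal G_k$, let $h=s_k(z\bmod2)/\sqrt d$. Then $\|h\|\le s_k$ and $x\pm h\in\mathcal G_{k-1}$. With $u$ uniform on $[0,1]$ and a fresh sample $\xi$, put

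$$X_0(x)=\langle\nabla f(ux;\xi)-\nabla f(0;\xi),x\rangle,\qquad X_k(x)=\tfrac12\langle\nabla f(x-uh;\xi)-\nabla f(x+uh;\xi),h\rangle.$$

For $k\ge1$, $X_k(x)$ is unbiased for $f(x)-\frac12(f(x+h)+f(x-h))$, and its standard deviation is $\mathcal O(Ls_k^2)$. The fine grids have many points, but each point needs few samples.

Below, $\mathrm{MoM}_{q,b}(X)$ is the median of $q$ independent averages of $b$ copies of $X$ (Nemirovski and Yudin, 1983).

> **Algorithm 1: $\mathrm{Search}(D,n)$**
>
> 1. Let $q$ be the least odd integer that is at least $\max\{3,\log_2n\}$. Let $b=25$ if $d\ge5$, and $b=16$ otherwise.
> 2. Let $K\ge0$ be the largest integer with $q\sum_{k=0}^Kb^{K-k}(11\cdot2^k)^d\le n$. If there is none, return $0$.
> 3. Let $g$ be an average of $n$ stochastic gradients at $0$. For $x\in\mathcal G_0$, set $\hat f_0(x)=\langle g,x\rangle+\mathrm{MoM}_{q,b^K}(X_0(x))$.
> 4. For $k=1,\dots,K$ and $x\in\mathcal G_k$, set $\hat f_k(x)=\frac12\big(\hat f_{k-1}(x+h)+\hat f_{k-1}(x-h)\big)+\mathrm{MoM}_{q,b^{K-k}}(X_k(x))$.
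> 5. Return a minimizer of $\hat f_K$ over $\mathcal G_K$.

The right radius is unknown, so we try several. Define

$$\theta_T=\begin{cases}(\log^2T/T)^{2/d},&d\ge5,\\ \log^3T/\sqrt T,&d\le4.\end{cases}$$

> **Algorithm 2: SSVR with a multilevel start**
>
> 1. Set $J=\lceil\log_2T\rceil$ and $n=\lceil T/(J+1)\rceil$.
> 2. For $i=0,\dots,J$:
>    - Set $D_i=\sqrt{2^{-i}\Delta/(L\theta_T)}$, $\ \Gamma_i=2^{-i}\Delta+\sigma^2/(L\sqrt T)$ and $T_i=\lceil T/(i+1)^2\rceil$.
>    - Compute $y_i=\mathrm{Search}(D_i,n)$ and $z_i=\mathrm{SSVR}(y_i,\Gamma_i,T_i)$.
>    - Let $g_i$ be an average of $n$ fresh stochastic gradients at $z_i$.
> 3. Return the point $\hat x=z_i$ with the smallest $\|g_i\|_1$.

In the guarantee, the initial gap is replaced by

$$\Delta_T=\max\Big\{\frac\Delta T,\ \min_{x\in\mathbb R^d}\big[f(x)-f_*+L\theta_T\|x\|^2\big]\Big\}\le\Delta.\tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Lambda=1+\log(\Delta/\Delta_T)$. Algorithm 2 makes at most $CT$ gradient evaluations and satisfies*

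$$\mathbb E\|\nabla f(\hat x)\|_1\le C\sqrt d\left[\Big(\frac{L\sigma\Lambda^2\Delta_T}{T}\Big)^{1/3}+\Big(\frac{L\Lambda^2\Delta_T}{T}\Big)^{1/2}+\frac{\sigma\log T}{\sqrt T}\right].$$

*This bound is $o(T^{-1/3})$ for every fixed problem. If $f$ has a minimizer $x_*$, then*

$$\mathbb E\|\nabla f(\hat x)\|_1\le\tilde{\mathcal O}\big(d^{1/2}\,T^{-\alpha_d}\big),$$

*where the hidden constant depends only on $L,\sigma,\Delta$ and $\|x_*\|$.*

**Remark:** Since $\Lambda^2\Delta_T\le2\Delta$, the rate $\mathcal O(d^{1/2}T^{-1/3})$ always follows. With a minimizer, the cost of accuracy $\epsilon$ falls from $\mathcal O((\sqrt d/\epsilon)^3)$ to $\tilde{\mathcal O}((\sqrt d/\epsilon)^{\max\{2,\,3d/(d+2)\}})$. The gain is substantial only when $\log T$ is large compared with $d$. Algorithm 1 also works in full precision and stores $\mathcal O(T)$ values.

### 3.2 The finite-sum structure

Now let $f=\frac1m\sum_{i=1}^mf_i$.

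**Assumption 3** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

We run $\mathrm{Search}(D,T)$ with uniformly random components and the exact vector $g=\nabla f(0)$. From its output we run $T$ steps of SSVR-FS (Jiang et al., 2024, Algorithm 2), with refresh period $m$, $\beta=1/m$ and $\eta=D\sqrt{\theta_T/(dT\sqrt m)}$.

**Theorem 2.** *Let Assumption 3 hold, let $T\ge m$, and suppose that $f$ has a minimizer of norm at most $D$. This method evaluates at most $CT$ component gradients, and its output satisfies*

$$\mathbb E\|\nabla f(\hat x)\|_1\le CLD\,m^{1/4}\sqrt{d\,\theta_T/T}.$$

**Remark:** For $d\ge4$ this is $\tilde{\mathcal O}(m^{1/4}d^{1/2}T^{-1/2-1/d})$. We do not claim that this exponent is optimal.

### 3.3 Sign-based variance reduction with reused samples

SSVR draws a new sample at every step. This is unnecessary, because sign updates keep the iterates in a finite part of a lattice, and one data set can be accurate on all of it.

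Draw $N$ samples once, and let $v_1$ be the average gradient of the first $\lceil T^{2/3}\rceil$ of them at $x_1=0$. At each later step, choose $\xi_t$ uniformly from the stored samples and update

$$v_t=(1-\beta)v_{t-1}+\Pi_\lambda\big[\nabla f(x_t;\xi_t)-(1-\beta)\nabla f(x_{t-1};\xi_t)\big],\qquad x_{t+1}=x_t-\eta\operatorname{Sign}(v_t).$$

Here $\Pi_\lambda$ is the projection onto the Euclidean ball of radius $\lambda$. The output $\hat x$ is uniform among $x_1,\dots,x_T$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Set $\beta=T^{-2/3}$, $\eta=d^{-1/2}T^{-2/3}$, $\lambda=2(2L+\sqrt{2L\Delta})T^{-1/3}$ and $N=\lceil dT^{2/3}\log T\rceil$. Then*

$$\mathbb E\|\nabla f(\hat x)\|_1\le\mathcal O\big(d^{1/2}T^{-1/3}\big)=\tilde{\mathcal O}\big(dN^{-1/2}\big),$$

*where the hidden constant depends only on $L,\sigma,\Delta$.*

**Remark:** Accuracy $\epsilon$ takes $\tilde{\mathcal O}(d^2\epsilon^{-2})$ samples and the same order of gradient evaluations as SSVR. Up to a logarithm, this improves on $\mathcal O(d^{3/2}\epsilon^{-3})$ once $\epsilon<d^{-1/2}$.

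## 4 Lower bounds

Let $\mathcal P_d$ be the class of problems on $\mathbb R^d$ that satisfy Assumptions 1 and 2 with $L=\sigma=\Delta=1$ and have a minimizer in the unit ball. An algorithm may be randomized, and may evaluate any new or earlier sample at any adaptively chosen point. It sees the samples only through these gradients.

**Theorem 4.**

*(a) For every $d$ and every algorithm using at most $N$ samples, some problem in $\mathcal P_d$ has $\mathbb E\|\nabla f(\hat x)\|_1\ge\frac14\sqrt{d/N}$.*

*(b) For every $d\ge13$ there are $c_d,T_d>0$ such that, for $T\ge T_d$ and every algorithm making at most $T$ gradient evaluations, some problem in $\mathcal P_d$ has*

$$\mathbb E\|\nabla f(\hat x)\|_1\ge\frac{c_d}{\log^3T}\,T^{-\frac13-\frac2{3d}}.$$

**Remark:** Since $T$ evaluations involve at most $T$ samples, the minimax rate on $\mathcal P_d$ is $\tilde\Theta(T^{-\alpha_d})$ for each $d\le4$ and each $d\ge13$. Part (a) also shows that the exponent of $N$ in Theorem 3 is optimal.

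## 5 Conclusion

When a minimizer exists, the exponent $1/3$ of SSVR improves to $\alpha_d$ in gradient evaluations. In samples it always improves to $1/2$. We have not proved that $\alpha_d$ is optimal for $5\le d\le12$. A factor of $\sqrt d$, up to logarithms, also remains between Theorems 3 and 4(a).

## References

- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
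- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.* arXiv:2612.42959.
- D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.
- A. Fradin, A. Sadiev, L. Condat, P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.
- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
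- W. Jiang, S. Yang, W. Yang, L. Zhang. Efficient sign-based optimization: Accelerating convergence via variance reduction. *NeurIPS*, 2024.
- W. Jiang, D. Yu, S. Yang, W. Yang, Z. Li, L. Zhang. Better convergence guarantees for sign-based momentum methods. arXiv:2507.12091, 2025.
- W. Jiang, Z. Li, L. Zhang. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.
- Z. Luo, A. Upadhyay, M. B. Sahin, S. B. Moon, A. Makur, A. Hashemi. Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388, 2026.
- N. Marumo, A. Takeda. A general recipe for parameter-free nonconvex optimization via higher-order regularization. arXiv:2605.30891, 2026.
- S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
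- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD. arXiv:2605.06615, 2026.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 2009.

## A Proof of Theorem 1

**Lemma 1.** *The output $z$ of $\mathrm{SSVR}(y,\Gamma,n)$ satisfies $\mathbb E\|\nabla f(z)\|_1\le\sqrt d\,\varepsilon\,\big(5+(f(y)-f_*)/\Gamma\big)$, with $\varepsilon$ as in (2).*

*Proof.* For $\eta>0$, $\beta\in(0,1]$ and initial batch size $B_0$, Jiang et al. (2024, Appendix A) prove

$$\mathbb E\|\nabla f(z)\|_1\le\frac{f(y)-f_*}{\eta n}+2\sqrt d\sqrt{\frac{\sigma^2}{B_0\beta n}+2\sigma^2\beta+\frac{2L^2\eta^2d}{\beta}}+\frac{\eta Ld}{2}.$$

Our parameters give $B_0=n$, $\beta n\ge1$ and $L\eta\sqrt d\le\min\{\varepsilon,\varepsilon^2/\sigma\}=\varepsilon\sqrt\beta$. The expression under the root is thus at most $5\varepsilon^2$, and $2\sqrt5+\frac12<5$. ∎

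Let $\vartheta(n)=(\log(en)/n)^{2/d}$ for $d\ge5$, and $\vartheta(n)=\log^2(en)/\sqrt n$ for $d\le4$.

**Lemma 2.** *$\mathrm{Search}(D,n)$ makes at most $3n$ evaluations. For every $x$ with $\|x\|\le D$, its output $y$ satisfies*

$$\mathbb Ef(y)-f_*\le2(f(x)-f_*)+CLD^2\vartheta(n)+4\sigma D/\sqrt n.$$

*If $g=\nabla f(0)$ is used in Step 3, the last term and Assumption 2 can be dropped.*

*Proof.* **Size of the grids.** The cubes of side $s_k/\sqrt d$ centered at the points of $\mathcal G_k$ have disjoint interiors and lie in the ball of radius $D+\frac32s_k$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so

$$|\mathcal G_k|\le\big(\sqrt{2\pi e}\,(2^k+\tfrac32)\big)^d\le(11\cdot2^k)^d.$$

Step 2 therefore gives the evaluation count, and also $|\mathcal G_k|\le n\le2^q$ for $k\le K$.

Put $K=-1$ if Step 2 finds no value. In either case, the condition of Step 2 fails at $K+1$. For $d\ge5$ this gives $n<5q(22\cdot2^K)^d$, because $\sum_{j\ge0}(25/32)^j<5$. For $d\le4$ it gives $n<q(K+2)22^4\,16^K$. Since $q$ and $K+2$ are at most $C\log(en)$, we obtain

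$$4^{-K}\le C\vartheta(n)\quad(d\ge5),\qquad(K+2)4^{-K}\le C\vartheta(n)\quad(d\le4).\tag{4}$$

If $K=-1$, then $\vartheta(n)\ge1/C$, and the claim follows from

$$f(0)\le f(x)+\|\nabla f(x)\|D+\tfrac12LD^2\le f(x)+(f(x)-f_*)+LD^2.$$

Assume from now on that $K\ge0$.

**Estimation error.** For a grid point $z$, integration over $u$ gives

$$\mathbb EX_0(z)=f(z)-f(0)-\langle\nabla f(0),z\rangle,\qquad\mathbb EX_k(z)=f(z)-\tfrac12\big(f(z+h)+f(z-h)\big).$$

Assumption 1 gives $\mathbb EX_k(z)^2\le(3Ls_k^2)^2$ for all $k\ge0$. Each average at level $k$ thus has standard deviation at most $\nu_k=3Ls_k^2b^{-(K-k)/2}$.

A median errs by more than $a\nu_k$ only if at least half of its averages do. By Chebyshev's inequality and a union bound over subsets, this has probability at most $(2/a)^q$. The largest error of a median at level $k$ therefore has expectation at most

$$\nu_k\int_0^\infty\min\{1,(4/a)^q\}\,da\le6\nu_k.$$

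Let $E_k=\max_{z\in\mathcal G_k}|\hat f_k(z)-f(z)+f(0)|$. Step 4 averages two values from the previous level, so $E_k$ exceeds $E_{k-1}$ by at most this largest error. Hence

$$\mathbb EE_K\le2D\,\mathbb E\|g-\nabla f(0)\|+18LD^24^{-K}\sum_{j=0}^K(4/\sqrt b)^j\le\frac{2\sigma D}{\sqrt n}+CLD^2\vartheta(n).$$

The last step uses (4), since the sum is at most $5$ for $d\ge5$ and equals $K+1$ for $d\le4$.

**Discretization error.** Round each coordinate of $x$ randomly and without bias to an adjacent multiple of $s_K/\sqrt d$. The result $\tilde x$ lies in $\mathcal G_K$, and smoothness gives $\mathbb Ef(\tilde x)\le f(x)+Ls_K^2/8$. Consequently

$$f(y)\le\min_{\mathcal G_K}f+2E_K\le f(x)+Ls_K^2/8+2E_K.$$

Taking expectations and using (4) proves the lemma. ∎

We now prove the theorem. The number of evaluations is at most $\sum_{i=0}^J(4n+3T_i)\le CT$. We will use the elementary bounds $\vartheta(n)\le C\theta_T$ and $\theta_T\ge\log T/\sqrt T$.

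Take $i=\lfloor\log_2(\Delta/\Delta_T)\rfloor\le J$, so that $\Delta_T\le2^{-i}\Delta<2\Delta_T$. A point $x$ attaining the minimum in (3) satisfies $\|x\|\le D_i$ and $f(x)-f_*\le\Gamma_i$. Moreover,

$$\frac{\sigma D_i}{\sqrt n}\le L\theta_TD_i^2+\frac{\sigma^2}{L\theta_Tn}\le C\Gamma_i.$$

Lemma 2 thus gives $\mathbb Ef(y_i)-f_*\le C\Gamma_i$. Apply Lemma 1 conditionally on $y_i$. Since $T_i\ge T/(4\Lambda^2)$, we get

$$\mathbb E\|\nabla f(z_i)\|_1\le C\sqrt d\left[\Big(\frac{L\sigma\Lambda^2\Delta_T}{T}\Big)^{1/3}+\Big(\frac{L\Lambda^2\Delta_T}{T}\Big)^{1/2}+\frac{\sigma\Lambda}{\sqrt T}\right].$$

The final selection adds at most $2\sqrt d\max_j\|g_j-\nabla f(z_j)\|$. The expectation of this maximum is at most $\sigma\sqrt{(J+1)/n}\le C\sigma\log T/\sqrt T$. As $\Lambda\le2\log T$, the main bound follows.

For a fixed problem, $\theta_T\to0$. Hence $\limsup_T\Delta_T\le f(x)-f_*$ for every $x$, which gives $\Delta_T\to0$ and $\Lambda^2\Delta_T\to0$. If a minimizer exists, then $\Delta_T\le\max\{\Delta/T,\,L\theta_T\|x_*\|^2\}$, which gives the exponent $\alpha_d$. ∎

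## B Proof of Theorem 2

Assumption 3 implies Assumption 1 for a uniformly random component. By Lemma 2, the starting point satisfies $\mathbb Ef(y)-f_*\le CLD^2\theta_T$.

For SSVR-FS started at $y$, with an exact initial gradient, period $m$ and $\beta=1/m$, Jiang et al. (2024, Appendix B) prove

$$\mathbb E\|\nabla f(\hat x)\|_1\le\frac{f(y)-f_*}{\eta T}+4\eta Ld\sqrt m+\frac{\eta Ld}{2}.$$

Averaging over $y$ and substituting $\eta$ gives the bound. Both phases cost $\mathcal O(m+T)=\mathcal O(T)$ evaluations. ∎

## C Proof of Theorem 3

Every pair $(x_t,x_{t-1})$ belongs to the deterministic set

$$\mathcal E=\big\{(x,x'):\ x\in\eta\{-T,\dots,T\}^d,\ x'-x\in\{\pm\eta\}^d\big\},$$

and $\log|\mathcal E|/N=\mathcal O(T^{-2/3})$. For a pair in $\mathcal E$, write

$$U=\nabla f(x;\xi)-(1-\beta)\nabla f(x';\xi),\qquad\mu=\mathbb EU,\qquad W=\Pi_\lambda[U]-\mu.$$

**One pair.** We have $\|x\|\le T^{1/3}$ and $\|x-x'\|=T^{-2/3}$. Split $U$ as $\beta\nabla f(x;\xi)+(1-\beta)(\nabla f(x;\xi)-\nabla f(x';\xi))$ to obtain

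$$\|\mu\|\le\beta\big(\sqrt{2L\Delta}+LT^{1/3}\big)+LT^{-2/3}\le\lambda/2,\qquad\mathbb E\|U-\mu\|^2\le\nu^2,$$

where $\nu=(\sigma+L)T^{-2/3}$. The projection is non-expansive and fixes $\mu$, so $\|W\|\le2\lambda$ and $\mathbb E\|W\|^2\le\nu^2$. The inequality $(a-\lambda/2)_+\le a^2/(2\lambda)$ also gives

$$\|\mathbb EW\|\le\mathbb E(\|U\|-\lambda)_+\le\nu^2/(2\lambda)=\mathcal O(T^{-1}).$$

**All pairs.** We use Bernstein's inequality in Hilbert space (Pinelis, 1994). An average of $N$ i.i.d. centered vectors, with norms at most $R$ and second moment at most $s^2$, has norm above $a$ with probability at most $2\exp(-Na^2/(2s^2+2Ra/3))$. The maximum norm of $|\mathcal E|$ such averages therefore has expectation $\mathcal O(sT^{-1/3}+RT^{-2/3})$.

Let $\hat{\mathbb E}$ denote the average over the stored samples, and put

$$A=\max_{\mathcal E}\|\hat{\mathbb E}W\|,\qquad B=\max_{\mathcal E}\hat{\mathbb E}\|W\|^2.$$

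After centering, apply the inequality to $W$ with $(s,R)=(\nu,4\lambda)$, and to $\|W\|^2$ with $(s,R)=(2\lambda\nu,4\lambda^2)$. This yields $\mathbb EA=\mathcal O(T^{-1})$ and $\mathbb EB=\mathcal O(T^{-4/3})$.

**The iterates.** The error $e_t=v_t-\nabla f(x_t)$ satisfies $e_t=(1-\beta)e_{t-1}+W_t$. Given the data and the past, $W_t$ has mean of norm at most $A$ and second moment at most $B$. Splitting it into this mean and a martingale difference gives

$$\mathbb E\|e_t\|\le\mathbb E\|e_1\|+\frac{\mathbb EA}{\beta}+\sqrt{\frac{\mathbb EB}{\beta}}=\mathcal O(T^{-1/3}).$$

Finally, smoothness and the inequality $\langle g,\operatorname{Sign}(v)\rangle\ge\|g\|_1-2\|g-v\|_1$ give, on every run,

$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|_1\le\frac{\Delta}{\eta T}+\frac{2\sqrt d}{T}\sum_{t=1}^T\|e_t\|+\frac{\eta Ld}{2}.$$

Taking expectations finishes the proof. ∎

## D Proof of Theorem 4

Part (a) is the standard two-point argument. Let $u=d^{-1/2}(1,\dots,1)$, $\mu=1/(2\sqrt N)$ and $\xi\sim\mathcal N(0,1)$, and take

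$$f_\pm(x;\xi)=\tfrac12\|x\|^2-(\xi\pm\mu)\langle u,x\rangle.$$

Both problems lie in $\mathcal P_d$. The two laws of the $N$ observed values $\xi\pm\mu$ have KL divergence $1/2$, and hence total variation distance at most $1/2$. Since $\|\nabla f_+(x)\|_1+\|\nabla f_-(x)\|_1\ge2\mu\sqrt d$ everywhere, the two risks sum to at least $\mu\sqrt d$. This proves (a).

For part (b), we hide the minimizer in a small well near the origin, and put all other nearly stationary points at the end of a long random path. From here on, constants may depend on $d$, and $T$ is sufficiently large.

### D.1 The hard function

**Scales.** Let

$$r=\tfrac12(16T)^{-1/d},\qquad Q_*=(Tr^4)^{1/3}\log^3T.$$

Let $k$ be the largest integer with $Q_*^{1/2^k}\ge\log T$, and let $\ell_0$ be the least odd integer that is at least $Q_*^{1/2^k}$. Define $\ell_j=\ell_0^{2^j}$, $w_j=\sqrt{\ell_j}$ and $Q=\ell_k$. Then

$$2\le2^k\le\log T,\qquad\log T\le\ell_0\le\log^2T+2,\qquad Q_*\le Q\le e^2Q_*.\tag{5}$$

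**Intervals.** The only interval of level $k$ is $[0,Q]$. An interval of level $j\ge1$ is cut into $\ell_{j-1}$ pieces of length $\ell_{j-1}$. The even-numbered pieces are its *children*, and are intervals of level $j-1$. The odd-numbered pieces, which include the first and the last, are its *links*. An interval of level $0$ is its own only link. The links of all levels tile $[0,Q]$.

**The path.** Define a continuous map $\gamma:\mathbb R\to\mathbb R^{d-1}$ from left to right. It vanishes on $(-\infty,0]$ and is constant on $[Q,\infty)$. On each link of a level-$j$ interval $[s,s+\ell_j]$, it is affine and ends at $\gamma(s)+Z$. Here $Z$ is uniform in the ball of radius $w_j/4$, independently for each link.

Since $w_{j-1}\le w_j/2$, induction gives $\|\gamma(t)-\gamma(s)\|\le w_j/2$ on this interval. Along each of its links the path therefore moves by at most $3w_j/4$, in time at least $w_j$. So $\gamma$ is $1$-Lipschitz.

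**Regions and heights.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\rho(x)=\|y-\gamma(t)\|$. For an interval $I=[s,s+\ell_j]$ of level $j$, let

$$A_I=\big\{(t,y):\ s\le t\le s+\ell_j,\ \ \|y-\gamma(s)\|\le60+4\min(t-s,w_j)\big\}.$$

We use the following regions, each with a height function and a rank.

| Region | Set | Height | Rank |
|---|---|---|---|
| background | $\mathbb R^d$ | $\phi(x)=60+\max\{t,\ \lVert y\rVert/2-t\}$ | $k+1$ |
| initial tube | $t\le0$, $\rho\le60$ | $-t+\rho/2$ | $k+1$ |
| tube over a link of a level-$j$ interval | $t$ in the link, $\rho\le60$ | $-t+\rho/2$ | $j$ |
| room of a child $I'=[s',s'+\ell_{j-1}]$ of a level-$j$ interval | $A_{I'}$ | $60+t-2s'$ | $j$ |

Let $F_j(x)$ be the least height at $x$ among the regions of rank at least $j$ that contain $x$. Put $F=F_0$ and $G_j=F_j-F_{j+1}$. All heights are at least $-t$, and $F\ge-Q$. On the union of the tubes, $F=-t+\rho/2$, because the other heights are at least $60-t$.

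The regions are nested: $A_I$ contains the tubes over the links of $I$ and the rooms of its children. This follows from $\|\gamma(t)-\gamma(s)\|\le\min(t-s,w_j/2)$ and $w_{j-1}\le w_j/2$. Thus $G_j$ vanishes outside the sets $A_I$ of level $j$. On such a set, $-t\le F_j\le F_{j+1}\le90+t-2s$, by the height of the room if $j<k$ and by the background if $j=k$. Therefore

$$|G_j|\le2\ell_j+90\le3\ell_j.\tag{6}$$

A bar will denote convolution with a fixed smooth probability density supported in the unit ball.

**Lemma 3.** *If $x_0=(t_0,y_0)$ and $\|y_0-\gamma(Q)\|>51$, then $\|\nabla\bar F(x_0)\|\ge1/24$.*

*Proof.* Put $\rho_0=\rho(x_0)$, and note that $x\mapsto y-\gamma(t)$ is $2$-Lipschitz.

First let $\rho_0<50$. The hypothesis then forces $|t_0-Q|>1$. If $t_0<Q-1$, the unit ball around $x_0$ lies in the tubes, so $\partial_t\bar F(x_0)\le-1/2$. If $t_0>Q+1$, then $F=60+t$ on this ball, so $\partial_t\bar F(x_0)=1$.

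Now let $\rho_0\ge50$. Put $t_1=t_0-\rho_0/10$, $\ p=(t_1,\gamma(t_1))$ and $v=p-x_0$. Then $\|v\|\le6\rho_0/5$. It suffices to prove that, for $\|x-x_0\|\le1$ and $0\le\tau\le1$,

$$F(x+\tau v)\le F(x)-\tau\rho_0/20.\tag{7}$$

Indeed, convolving and letting $\tau\downarrow0$ then gives the lemma. There are three cases.

*Case 1: $x$ lies in a tube.* By the Lipschitz bounds,

$$\rho(x+\tau v)\le(1-\tau)\rho(x)+2\tau+\tau\rho_0/5\le\rho(x)-\tau\rho_0/2.$$

The point stays in the tubes, and its height changes by at most $\tau\rho_0(1/10-1/4)$.

*Case 2: $F(x)=\phi(x)$.* We have $\phi(p)=60+|t_1|$. If $t_1\ge0$, then $\phi(x_0)\ge60+t_0=\phi(p)+\rho_0/10$. If $t_1<0$, then $\|\gamma(t_0)\|\le\rho_0/10$, so $\|y_0\|\ge9\rho_0/10$ and

$$\phi(x_0)\ge60+9\rho_0/20-t_0\ge\phi(p)+\rho_0/10.$$

As $\phi$ is $\frac54$-Lipschitz, $\phi(x)-\phi(x+v)\ge\rho_0/10-5/2\ge\rho_0/20$. Convexity of $\phi$ and the bound $F\le\phi$ give (7).

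*Case 3: $x$ lies in no tube, and $F(x)$ is the height of a room $A_I$ with left endpoint $s$.* Let $A^+$ be the convex set obtained by deleting the constraint $t\ge s$ from the definition of $A_I$. Each added point has $s-t\le15$ and $\rho\le60$. It therefore lies in a tube, where $F\le30-t\le60+t-2s$. So $F\le60+t-2s$ on all of $A^+$.

Write $x+v=(t',y')$. This point is within distance $1$ of $p$, so $\rho(x+v)\le2$. From $60<\rho(x)\le60+5(t-s)$ we get

$$t'-s\ge\frac{\rho(x)-60}{5}-\frac{\rho(x)+2}{10}>-7.$$

If $t'\ge s$, then $x+v\in A_I$. Otherwise $\|y'-\gamma(s)\|\le9\le60+4(t'-s)$. In both cases $x+v\in A^+$, so the segment from $x$ to $x+v$ lies in $A^+$. Hence $F(x+\tau v)\le F(x)-\tau\rho_0/10$. ∎

### D.2 The oracle

Fix a small constant $c_1$ and a large constant $C_1$, and set

$$\epsilon=c_1r^2/Q,\qquad a=C_1(k+1)\epsilon,\qquad p_j=a^2\ell_j^2.$$

For large $T$ we have $p_0\le\dots\le p_k\le1$.

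Let $(\psi_z)_{z\in\mathbb Z^d}$ be a smooth partition of unity made of translates of one function, with $\psi_z$ supported in $z+(-1,1)^d$. A sample $\xi=(\xi_z)_{z\in\mathbb Z^d}$ consists of independent uniform variables on $[0,1]$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in the unit ball, with $\chi(0)=1$. Choose $\zeta$ uniformly in the ball of radius $1/2$, independently of $\gamma$. The problem indexed by $(\gamma,\zeta)$ is

$$f(x;\xi)=\epsilon\Bigg[\bar F_{k+1}(x)+\sum_{j=0}^k\sum_{z\in\mathbb Z^d}\frac{\mathbf 1\{\xi_z\le p_j\}}{p_j}\,\psi_z(x)\bar G_j(x)-2Q\,\chi\Big(\frac{x-\zeta}{r}\Big)\Bigg].$$

We call the last term the *well*. Outside its support, $f=\epsilon\bar F$.

We check that this problem lies in $\mathcal P_d$. By (6), the gradient and Hessian of $\psi_z\bar G_j$ are bounded by $C\ell_j$, and at most $2^d$ values of $z$ contribute at any point. The gradient and Hessian of the random part of $f(\cdot;\xi)$ thus have root mean square at most

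$$C\epsilon\sum_{j=0}^k\ell_j/\sqrt{p_j}=C/C_1.$$

The function $F_{k+1}$ differs from the Lipschitz function $\phi$ by at most $60$, so $\epsilon\bar F_{k+1}$ has Hessian at most $C\epsilon$. The well has Hessian at most $Cc_1$. For suitable $c_1$ and $C_1$, Assumption 2 holds with $\sigma=1$. Integrating the Hessian along segments gives Assumption 1 with $L=1$.

Outside the well $f\ge-\epsilon Q$, whereas $f(\zeta)\le\epsilon(C-2Q)<-\epsilon Q$. The minimum is therefore attained in the well, which lies in the unit ball. Finally, $f(0)-f_*\le\epsilon(C+3Q)\le1$.

### D.3 The algorithm finds neither the well nor the end of the path

**Removing the well.** Run the algorithm with the well omitted, and call this the *full run*. It is independent of $\zeta$. The probability that one of its queries or its output lies within distance $r$ of $\zeta$ is at most $(T+1)(2r)^d\le1/8$. Otherwise the actual run is identical, and its output lies outside the well. We will show that the output $(\hat t,\hat y)$ of the full run satisfies

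$$\mathbb P\big(\|\hat y-\gamma(Q)\|\le51\big)=o(1).\tag{8}$$

**Probes.** Let $R=\sqrt d+1$. A *probe* of a sample $\xi$ at $z\in\mathbb Z^d$ reveals $\xi_z$. It also reveals the restriction to the ball $B(z,R)$ of every $G_j$ with $\xi_z\le p_j$. Each gradient evaluation can be computed from at most $2^d$ probes. After discarding repetitions there are at most $2^dT$ probes, and each reveals a fresh uniform variable.

For an interval $I$ of level $j$, call a probe *$I$-active* if $\xi_z\le p_j$ and the first coordinate of $z$ is within $R$ of $I$. Let $n(I)$ count these probes in the full run. Intervals of the same level are at least $\ell_0>2R$ apart, so

$$\sum_{I\text{ of level }j}\mathbb En(I)\le2^dTp_j.$$

**A neglected interval.** Choose an interval $I_0$ of level $0$ uniformly, and let $I_j$ be its ancestor of level $j$. Then $I_j$ is uniform among $\prod_{i=j}^{k-1}\frac{\ell_i-1}{2}\ge3^{-k}Q/\ell_j$ intervals. With $m_j=(\ell_j/\ell_0)^3$, the bounds (5) give

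$$\mathbb E\sum_{j=0}^k\frac{n(I_j)}{m_j}\le\frac{(k+1)3^k\ell_0^3\,2^dTa^2}{Q}\le\frac{C(k+1)^33^k\ell_0^3}{\log^9T}=o(1).$$

By Markov's inequality, we can fix a deterministic $I_0=[s_0,s_0+\ell_0]$ such that, with probability $1-o(1)$,

$$n(I_j)<m_j\qquad\text{for }j=0,\dots,k.\tag{9}$$

In particular, (9) implies $n(I_0)=0$.

**The truncated run.** Delete all tubes over links in $[s_0,Q]$ and all rooms with left endpoint greater than $s_0$. Recompute the $G_j$, and run the algorithm with the same samples and internal randomness. This *truncated run* depends on $\gamma$ only up to time $s_0$. It is therefore independent of the variables $Z$ of the links in $[s_0,Q]$, which we call *fresh*.

Let $H_0$ be the tube over $I_0$. For $j\ge1$, let $H_j$ be the union of the tubes over the links of $I_j$ and the rooms of its children, taking only those that come after $I_{j-1}$. By nesting, every deleted region of rank $i$ lies in some $H_j$ with $j\ge i$.

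The function $G_i$ depends only on regions of rank at least $i$, and the $p_j$ are increasing. So a probe can receive different answers in the two runs only if, for some $j$, it is $I_j$-active and its ball meets $H_j$.

**Lemma 4.** *Conditionally on $\gamma$ up to time $s_0$, a fixed ball of radius $R$ meets $H_j$ with probability at most $C\ell_j^{-3}$, for each $j\ge1$.*

*Proof.* The first coordinates of the ball meet at most two pieces of $I_j$, so it suffices to treat one piece.

If the piece is a child with left endpoint $s'$, the $y$-coordinates of its room lie within $60+4w_{j-1}$ of $\gamma(s')$. This center is uniform in a ball of radius $w_j/4$, because the preceding link is fresh. As $w_j=w_{j-1}^2$, the probability is at most $(C/w_{j-1})^{d-1}$.

If the piece is a link, let $t_*$ be its closest time to the first coordinate of the ball's center. A meeting forces $\gamma(t_*)$ into a fixed ball of radius $60+2R$. The point $\gamma(t_*)$ is a convex combination of the values of $\gamma$ at the two ends of the link. The right value contains the link's own fresh variable. The left value contains the fresh variable of the last link of the preceding child.

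These two variables are independent, and each is uniform in a ball of radius at least $w_{j-1}/4$. One of them has weight at least $1/2$ in $\gamma(t_*)$. Conditioning on all other variables again bounds the probability by $(C/w_{j-1})^{d-1}$.

The lemma follows because $w_{j-1}=\ell_j^{1/4}$ and $d-1\ge12$. ∎

By Lemma 4 and independence, the following holds except with probability $\sum_{j=1}^kCm_j\ell_j^{-3}=Ck/\ell_0^3=o(1)$: for every $j\ge1$, none of the first $m_j$ probes that are $I_j$-active in the truncated run has a ball meeting $H_j$.

If this event and (9) both hold, the two runs coincide. Suppose otherwise, and take the first probe with different answers. It is $I_j$-active and its ball meets $H_j$, for some $j$. The runs make the same probes up to and including this one. By (9), $j\ge1$ and this probe is among the first $m_j$ that are $I_j$-active, a contradiction.

Finally, $\gamma(Q)$ is uniform in the ball of radius $w_k/4$ and is independent of the truncated run. The $y$-coordinate of that run's output is thus within $51$ of $\gamma(Q)$ with probability at most $(204/w_k)^{d-1}=o(1)$. This proves (8).

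By Lemma 3, the actual output satisfies $\|\nabla f(\hat x)\|_1\ge\epsilon/24$ with probability at least $7/8-o(1)$, averaged over $(\gamma,\zeta)$. Some fixed problem therefore has

$$\mathbb E\|\nabla f(\hat x)\|_1\ge\frac{\epsilon}{48}\ge\frac{c_1r^{2/3}}{48e^2\,T^{1/3}\log^3T}=\frac{c_d}{\log^3T}\,T^{-\frac13-\frac2{3d}}.$$

This proves part (b). ∎
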